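# Exact $l_0$ Penalized Least Squares under Mutual Coherence: Algorithms and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of computing the global minimizer of $l_0$ penalized least squares over at most $T$ of $p$ variables, with no minimum signal strength. The design is fixed, has mutual coherence $\mu$ and satisfies the sparse Riesz condition. The true coefficients are $T$-sparse, the noise is Gaussian with known variance $\sigma^2$, and the penalty is $O(\sigma^2\log p/N)$. We give a branching support detection algorithm that finds the exact minimizer with probability at least $1-1/p$ in time $\exp\{O((1+T\mu)^2\log^6p)\}$, up to a factor polynomial in the input size. If $T\ge\log p$ and $T\mu\log p$ is below a small constant, it needs only polynomial time and logarithmically many communication rounds. We also prove lower bounds for the penalty $2\sigma^2\log p/N$, assuming the randomized exponential time hypothesis. Under the classical condition $T\mu\le1/4$, the problem is solvable in quasi-polynomial time but not in polynomial time. Under $T\mu\le T^a$ with $0<a\le1/2$ and $N=p=T^2$, the optimal time is $\exp(T^{2a+o(1)})$.

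## 1. Introduction

Variable selection is a basic task in the analysis of high-dimensional data, and $l_0$ regularization is its most direct formulation. The resulting problem is NP-hard (Natarajan, 1995). It is therefore attacked by integer programming (Bertsimas et al., 2016) or by fast iterations. The latter include iterative hard thresholding (Blumensath and Davies, 2009), support detection and root finding (SDAR; Huang et al., 2018) and splicing (Zhu et al., 2020). For data stored on several machines, Lan et al. (2024) developed distributed splicing. Gong and Yang (2025) proposed the CESDAR algorithm and studied it under the sparse Riesz condition and the coherence condition $T\mu\le1/4$.

However, this theory does not say whether the $l_0$ estimator itself can be computed. Guarantees for the selected set require the nonzero coefficients to be large enough to identify the true support. Without that requirement, one obtains points of comparable statistical error (Huang et al., 2018) or approximately optimal objective values (Gilbert et al., 2003; Tropp, 2004). Exact algorithms are known for special correlation patterns, such as trees (Das and Kempe, 2008). Hardness results, in turn, use ill-conditioned designs or adversarial responses (Zhang et al., 2014; Foster et al., 2015; Lin et al., 2026). To our knowledge, neither side covers the usual statistical model with a well-conditioned design and arbitrary sparse coefficients.

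In this paper, we show that the complexity in that model is governed by $(T\mu)^2$. The upper bounds in the table hold under Assumptions 1–3 below and omit factors polynomial in the input size. The lower bounds assume the randomized exponential time hypothesis and use $N=p=T^2$ and $\lambda=2\sigma^2\log p/N$.

| Coherence | Sufficient time | Necessary time |
|---|---|---|
| $T\mu\le c/\log p$, $T\ge\log p$ | $p^{O(1)}$ | |
| $T\mu\le\kappa$, fixed $\kappa\in(0,1/4]$ | $p^{O(\log^5p)}$ | $p^{\Omega(\log\log p)}$ |
| $T\mu\le T^a$, fixed $a\in(0,1/2]$ | $\exp\{O(T^{2a}\log^6p)\}$ | $\exp(T^{2a}/\log^{O(1)}T)$ |

The algorithm rests on a structural fact: at the global minimizer, the noise leaves few variables close to the selection threshold. A short guess then suffices to halve the uncertainty about the remaining variables.

Several ideas come from earlier work. The guesses use Maurey's sampling argument (Pisier, 1981). Enumerating samples and then treating the undecided variables is familiar from dense optimization (Arora et al., 1999; Karpinski and Schudy, 2009). The use of noise follows smoothed analysis (Beier and Vöcking, 2006), and our reconstruction argument is in the spirit of Moitra and O'Donnell (2012). Ding et al. (2021) found a similar exponent for the different task of certifying restricted isometry.

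Section 2 describes the algorithm, and Section 3 states the upper and lower bounds. Section 4 gives consequences and Section 5 concludes. Proofs are in Appendix A.

## 2. BSDAR algorithm

We begin with notation. Let $\|u\|_{(T)}$ be the $T$-th largest absolute entry of $u$. Subscripts that are sets denote subvectors and submatrices. We write $\ell=\sqrt{\log p}$ and assume that $p$ exceeds a sufficiently large constant.

Consider the model
$$y=X\beta^*+\varepsilon,\tag{1}$$
where the columns $x_j$ of $X\in\mathbb R^{N\times p}$ have length $\sqrt N$. The mutual coherence is $\mu=\max_{i\ne j}|x_i'x_j|/N$. Given $1\le T\le p/2$ and $\lambda\ge0$, our target is the solution of
$$\min_\beta\ \frac1{2N}\|X\beta-y\|_2^2+\lambda\|\beta\|_0\quad\text{subject to }\|\beta\|_0\le T.\tag{2}$$
For $\lambda=0$ this is best subset selection. Section 4 removes the constraint for larger $\lambda$.

We work in units of the noise level $\sigma$. Put
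$$G=\frac{X'X}N=I+W,\quad b=\frac{\sqrt N\beta}\sigma,\quad z=\frac{X'y}{\sigma\sqrt N}=Gb^*+\zeta,\quad t=\frac{\sqrt{2N\lambda}}\sigma .$$
The matrix $W$ has zero diagonal and entries bounded by $\mu$. Problem (2) asks for the minimizer of
$$f(b)=\tfrac12b'Gb-z'b+\tfrac{t^2}2\|b\|_0,\qquad\|b\|_0\le T.\tag{3}$$
Define
$$\theta(u)=\max\{t,\|u\|_{(T+1)}\},\qquad H(u)_i=u_i\,1\{|u_i|>\theta(u)\}.$$
The function $\theta$ is 1-Lipschitz in the $l_\infty$ norm.

**Lemma 1.** *Let $b$ be a global minimizer of (3), $u=z-Wb$ and $\theta=\theta(u)$. Then, for every $i$,*
$$b_i\in\{0,u_i\},\qquad b_i=u_i\ \text{ if }|u_i|>(1+\mu)\theta,\qquad b_i=0\ \text{ if }|u_i|<(1-\mu)\theta.\tag{4}$$

**Remark 2.** The vector $u=b+(z-Gb)$ is the sum of the primal and dual variables of SDAR. Lemma 1 adapts the KKT conditions of Huang et al. (2018) and Gong and Yang (2025) to the constraint in (2).

The algorithm uses large constants $C_1,C_2,C_3$ and a small constant $c_1$. They depend only on the constants $A,c_-,c_+$ of Section 3. Set
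$$m=\begin{cases}0,&T\mu\ell^2\le c_1,\\ \lceil9T^2\mu^2\ell^6/c_1^2\rceil,&\text{otherwise,}\end{cases}\qquad k=\lceil\log p+m\log^2p\rceil,$$
$$J=\lfloor\log_2(T/k)\rfloor,\qquad\delta_h=2^{-h}/\ell,\qquad D_h=C_32^{-h}T\ell .$$
For $m\ge1$, let $\mathcal V(D)$ consist of all averages of $m$ vectors from $\{0,\pm De_1,\ldots,\pm De_p\}$, with repetition allowed. For $m=0$, let $\mathcal V(D)=\{0\}$.

Call $T$ *small* if $T<k$, or if $m\ge1$ and $T<121(c_+/c_-)^2k$. Our procedure is Algorithm 1.

**Algorithm 1.** Branching support detection and root finding (BSDAR)

*Input:* $X$, $y$, $T$, $\lambda$, $\sigma$, and the design bounds $\mu,c_-,c_+$.

1. If $T$ is small, solve (3) by exhaustive search and stop.
2. Set $b=0$ and $\varrho=\sqrt T(\|z\|_\infty+3\ell)/c_-$. While $\varrho>C_2\sqrt T\ell$:
   - For each $v\in\mathcal V(\sqrt{2T}\varrho)$, keep the $T$ entries of $z-W(b+v)$ that are largest in magnitude.
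   - Replace $b$ by the resulting vector with the smallest residual sum of squares, and halve $\varrho$.
3. Set $b^{(0)}=b$. For every $(v_0,\ldots,v_J)\in\prod_{h=0}^J\mathcal V(D_h)$:
   - For $h=0,\ldots,J$, compute $u^{(h)}=z-W(b^{(h)}+v_h)$ and $b^{(h+1)}=H(u^{(h)})$.
   - Form $B=\{i:\big||u_i^{(J)}|-\theta(u^{(J)})\big|\le3\delta_J\}$.
   - If $|B|\le2C_1k$, fit least squares on every set of size at most $T$ that agrees with $\operatorname{supp}(b^{(J+1)})$ outside $B$.

*Output:* the fitted vector with the smallest value of $f$, multiplied by $\sigma/\sqrt N$.

**Remark 3.** When $m=0$, each set $\mathcal V(D)$ is a single point. The algorithm then performs hard thresholding with unit step, followed by a search over $O(\log p)$ borderline variables.

## 3. Theoretical Properties

This section gives the running time of BSDAR and the lower bounds. We use the following conditions.

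**Assumption 1.** $\|\beta^*\|_0\le T$, and $0\le\lambda\le A\sigma^2\log p/N$ for a constant $A$.

**Assumption 2 (Sparse Riesz condition).** For $|S|\le2T$, the eigenvalues of $G_{SS}$ lie in $[c_-,c_+]$, where $c_-,c_+$ are positive constants.

**Assumption 3.** $\varepsilon\sim N(0,\sigma^2I_N)$, with $\sigma>0$ known.

**Remark 4.** The ratio $c_+/c_-$ may be any constant, and the nonzero coefficients may have any size. If $T\mu\le1/4$, Gershgorin's theorem gives Assumption 2 with $c_-=1/2$ and $c_+=3/2$.

### 3.1. Upper bounds

Let $R=2+\sqrt N\|\beta^*\|_2/\sigma$. Constants in this subsection depend only on $A,c_-,c_+$.

**Theorem 5.** *Under Assumptions 1–3, with probability at least $1-1/p$, Algorithm 1 returns the global minimizer of (2) after at most*
$$N\log R\cdot\exp\{C(1+T\mu)^2\log^6p\}$$
*arithmetic operations.*

**Theorem 6.** *Suppose in addition that $T\ge\log p$ and $T\mu\log p\le c_1$. With probability at least $1-1/p$, Algorithm 1 returns the global minimizer of (2), and the following hold.*

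*(i) It uses $O(Np\log(TR)+NT^2+p^C)$ operations.*

*(ii) For any partition of the rows among machines, it runs in $O(\log(TR))$ rounds. Each machine sends $O(T^2)$ real numbers in the last round and $O(p)$ in each earlier round.*

**Remark 7.** The noise is essential. Take a graph on $T$ vertices, let $W$ be $\eta$ times its adjacency matrix, and let $z_i=t(1+\eta\deg(i)/2)$. The best value of (3) on a support $S$ is
$$-\tfrac12t^2\eta\operatorname{cut}(S)+O(t^2\eta^2T^3).$$
Thus, for arbitrary responses, the problem is NP-hard even when $\mu\le T^{-4}$.

**Remark 8.** Polynomially many bits of precision suffice. The thresholding steps have slack by Lemma A.2. For two distinct sets of size at most $T$, the difference of the fitted objective values is a quadratic function of $\varepsilon/\sigma$. By Assumption 2, its Hessian has norm at least $\sqrt{c_-}$. It therefore lies in $[-x,x]$ with probability $O(\sqrt x)$. A union bound separates all these values by $p^{-O(T)}$, with probability at least $1-p^{-2}$.

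### 3.2. Lower bounds

The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{c\nu}$. By the sparsification lemma, it also excludes time $2^{o(L)}$ for formulas with $L$ clauses (Impagliazzo et al., 2001).

Throughout this subsection,
$$N=p=T^2,\quad\sigma=1,\quad\lambda=2\log p/N,\quad\|\beta^*\|_0\le T,\quad R\le p^2,\tag{5}$$
and Assumption 3 holds. An algorithm is a randomized Turing machine that may request its input to any precision. It *solves* a class of designs if, for each design in the class and each $\beta^*$ satisfying (5), it returns the support of the minimizer of (2) with probability at least $2/3$. This probability includes the noise.

**Theorem 9.** *Assume ETH. For every $\kappa\in(0,1/4]$ there is $c>0$ such that no algorithm solves the class $T\mu\le\kappa$ in time $p^{c\log\log p}$.*

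**Remark 10.** Under ETH, no polynomial-time method, including SDAR, CESDAR or splicing run for polynomially many steps, computes the $l_0$ estimator throughout the class $T\mu\le1/4$. Theorem 5 nevertheless solves this class in quasi-polynomial time.

**Theorem 11.** *Fix $a\in(0,1/2]$ and $\delta\in(0,1/2)$. Consider the designs with $T\mu\le T^a$ for which all eigenvalues of $G$ lie in $[1-\delta,1+\delta]$.*

*(i) No polynomial-time algorithm solves this class unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

*(ii) Under ETH, there is a constant $C$ such that no algorithm solves it in time $\exp(T^{2a}/\log^CT)$.*

**Remark 12.** Under ETH, Theorems 5 and 11 identify the time for this class as $\exp(T^{2a+o(1)})$. At $a=1/2$ this reaches the exponent of exhaustive search.

## 4. Extension

The upper bounds have three further consequences.

*Gaussian designs.* Let $X$ have independent standard normal entries, as in the simulations of Gong and Yang (2025), and let $N\ge CT\log p$. Normalizing the columns does not change the selected set. Standard Gaussian concentration gives Assumption 2 and $\mu\le C\sqrt{\log p/N}$ with probability $1-O(1/p)$. Under Assumptions 1 and 3, exact selection therefore takes polynomial time for
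$$\log p\le T\le c\sqrt N/\log^{3/2}p.$$
For larger $T$, the exponent in Theorem 5 is $O((1+T^2\log p/N)\log^6p)$.

*The unconstrained problem.* Let $s=\|\beta^*\|_0$, and let $P_S$ project onto the span of $X_S$. With probability $1-O(1/p)$, all sets $S$ satisfy $\|P_S\varepsilon\|_2^2\le C\sigma^2|S|\log p$. Comparing an unconstrained minimizer of size $\hat s$ with $\beta^*$ gives
$$t^2(\hat s-s)\le C(\hat s+s)\log p.$$
Hence $\hat s\le2s$ if $t^2\ge3C\log p$. For such penalties and $T\ge2s$, the solution of (2) minimizes the penalized criterion over all of $\mathbb R^p$.

*All sparse KKT points.* The proof of Theorem 5 shows that the fitted vectors include every $T$-sparse solution of $b_i=u_i1\{|u_i|\ge t\}$, where $u=z-Wb$. Thus BSDAR lists all these solutions within the same time bounds.

## 5. Concluding Remarks

With Gaussian noise and the sparse Riesz condition, the $l_0$ estimator can be computed exactly in time exponential in $(1+T\mu)^2$, up to logarithmic factors in the exponent. Under ETH, the power two is optimal, and the classical coherence condition does not permit polynomial time.

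The precise time under $T\mu\le1/4$ remains between $p^{\Omega(\log\log p)}$ and $p^{O(\log^5p)}$. The lower bounds use constructed designs and a positive penalty, so they do not establish hardness for independent Gaussian entries or for $\lambda=0$. The constants have not been optimized, and we make no claim about practical speed.

## Appendix A

Under Assumption 3, $\zeta\sim N(0,G)$. In the proofs of the upper bounds, constants are chosen in the order $C_0,C_1,C_2,C_3,c_1$. An unnumbered $C$ does not depend on $C_1,C_2,C_3,c_1$.

**Proof of Lemma 1.** Let $S=\operatorname{supp}(b)$. As a function of $b_i$ alone, $f$ equals $b_i^2/2-u_ib_i+(t^2/2)1\{b_i\ne0\}$ plus a constant. Hence $b_i=u_i$ and $|u_i|\ge t$ on $S$. If $|S|<T$, then also $|u_j|\le t$ off $S$.

Exchanging $i\in S$ for $j\notin S$ cannot lower $f$. This gives $|u_j+W_{ij}u_i|\le|u_i|$, and so
$$|u_j|\le(1+\mu)|u_i|.\tag{A.1}$$

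Suppose that $j\notin S$ and $|u_j|>(1+\mu)\theta$. Then $|S|=T$, and by (A.1) at least $T+1$ entries exceed $\theta$ in magnitude. This contradicts the definition of $\theta$.

Suppose that $i\in S$ and $|u_i|<(1-\mu)\theta$. Then $\theta>t$, so $\theta=\|u\|_{(T+1)}$. But (A.1) gives $|u_j|<\theta$ for all $j\notin S$, again a contradiction. ∎

Call a $T$-sparse vector $b$ *critical* if it satisfies (4) and $\theta(z-Wb)\le C_0\ell$. A critical vector is the least squares fit on its support. We take $C_0\ge\sqrt{2A}$, so the KKT points of Section 4 are critical. Let $\mathcal E=\{\|\zeta\|_\infty\le3\ell\}$.

**Lemma A.1.** *Under Assumptions 1–3, with probability at least $1-p^{-2}$, the event $\mathcal E$ holds and the minimizer of (3) is critical. On $\mathcal E$, every critical $b$ satisfies $\|b-b^*\|_1\le CT\ell$.*

**Proof.** A union bound gives $\mathbb P(\mathcal E^c)\le2p^{-7/2}$. Let $\hat b$ be the minimizer and $S$ its support. We must bound its threshold $\theta$, and may suppose that $\theta>t$. Then $|S|=T$, and (A.1) gives
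$$\theta\le\max_{j\notin S}|u_j|\le2\min_{i\in S}|\hat b_i|.$$

Fix a set $S^*\supseteq\operatorname{supp}(b^*)$ of size $T$. If $S=S^*$, then $u_j=x_j'(I-P_{S^*})\varepsilon/(\sigma\sqrt N)$ off $S$. These Gaussian variables are all bounded by $3\ell$, except with probability $2p^{-7/2}$.

Otherwise let $d=|S\setminus S^*|\ge1$ and $P=P_{S\cup S^*}-P_{S\cap S^*}$. There are at most $p^{2d}$ such projections, each of rank $2d$. By chi-square tails, all of them satisfy $\|P\varepsilon\|_2\le C\sigma\sqrt d\,\ell$, except with total probability $p^{-3}$.

The residual sum of squares on $S$ is at most that on $S^*$. Subtracting their common part gives $\|P(y-X\hat\beta)\|_2\le\|P\varepsilon\|_2$, whence
$$\|PX(\hat\beta-\beta^*)\|_2\le2\|P\varepsilon\|_2.$$
The vector on the left is a combination of the columns in $S\cup S^*$, with coefficients $\hat\beta_i$ on $S\setminus S^*$. Assumption 2 now yields $\|\hat b_{S\setminus S^*}\|_2\le C\sqrt d\,\ell$. Thus $\theta\le C_0\ell$ for large $C_0$.

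Finally, a critical $b$ has $\|z-Gb\|_\infty=\|u-b\|_\infty\le2C_0\ell$. On $\mathcal E$, this gives $\|G(b-b^*)\|_\infty\le C\ell$. Assumption 2, applied on the support of $b-b^*$, proves the last assertion. ∎

**Lemma A.2.** *We have $|\mathcal V(D)|\le(2p+1)^m$. If $\|x\|_1\le D$, then some $v\in\mathcal V(D)$ satisfies*
$$\|W(x-v)\|_\infty\le\frac{c_1D}{T\ell^2}.$$
*For $D=D_h$ and $c_1\le1/(2C_3)$, this error is at most $\delta_h/2$.*

**Proof.** For $m=0$, use $\|Wx\|_\infty\le\mu D$. Otherwise write $x$ as the mean of a random element of $\{0,\pm De_i\}$, and let $v$ average $m$ independent copies. By Hoeffding's inequality, $\|W(x-v)\|_\infty>3\mu D\ell/\sqrt m$ has probability at most $2p^{-7/2}<1$. The definition of $m$ completes the proof. ∎

From now on $T$ is not small. The definitions give $k\le2^{-J}T<2k$. For small $c_1$, they also give $C_0T\mu\ell^2\le k$, whether or not $m=0$. Hence every critical vector satisfies
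$$\mu\theta\le\delta_J.\tag{A.2}$$
For a critical $b$, define
$$B_h(b)=\{i:\big||u_i|-\theta\big|\le5\delta_h\},\qquad n_h=C_12^{-h}T.$$

**Lemma A.3.** *Under Assumptions 1–3, outside an event of probability $p^{-2}$, the following holds on $\mathcal E$: every critical $b$ satisfies $|B_h(b)|\le n_h$ for $0\le h\le J$.*

**Proof.** Suppose that $\mathcal E$ holds and that the bound first fails for some critical $b$ at index $j$. Take any $K\subseteq B_j(b)$ with $|K|=k$. Define $\xi$, supported on $K$, and $z^K$ by
$$\xi_K=G_{KK}^{-1}\zeta_K,\qquad z^K=z-G\xi.$$
For each fixed $K$, the vectors $z^K$ and $\zeta_K$ are independent. On $\mathcal E$ we have $\|\xi\|_1\le3k\ell/c_-$.

*Step 1: a coarse description.* Choose a multiple $\vartheta\in[0,C_0\ell]$ of $\delta_J$ with $|\vartheta-\theta|\le\delta_J$. Lemmas A.1 and A.2 provide $v\in\mathcal V(D_0)$ such that $\bar u=z-W(b^*+v)$ satisfies $\|\bar u-u\|_\infty\le1/\ell$. Therefore
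$$\#\{i:|\bar u_i|>\vartheta+2/\ell\}\le T,\qquad|\bar u_i|\ge\vartheta-7/\ell\quad(i\in K).\tag{A.3}$$

*Step 2: reconstruction without $\zeta_K$.* We approximate
$$u-\xi=z^K-W(b-\xi)$$
using only $z^K$ and a short list of guesses. Start from $\tilde b^{(0)}=b^*$, and set
$$\tilde u^{(h)}=z^K-W(\tilde b^{(h)}+v_h),\qquad\tilde b_i^{(h+1)}=\tilde u_i^{(h)}1\{|\tilde u_i^{(h)}|>\vartheta,\ i\notin K\}.$$
We claim that suitable $v_h\in\mathcal V(D_h)$ give
$$\|\tilde u^{(h)}-(u-\xi)\|_\infty\le\delta_h\qquad(0\le h\le j).$$

By Lemma A.2, it suffices to show that $\|b-\xi-\tilde b^{(h)}\|_1\le D_h$. For $h=0$ this follows from Lemma A.1 and $k\le T$.

Assume the claim at some $h<j$, and note that $K\subseteq B_h(b)$. Outside $B_h(b)$, (4) and (A.2) show that $b$ and $\tilde b^{(h+1)}$ have the same support and differ by at most $\delta_h$ per entry. Inside $B_h(b)$, both have entries bounded by $C\ell$. Since $j$ is the first failure, $|B_h(b)|\le n_h$. Thus, for large $C_3$,
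$$\|b-\xi-\tilde b^{(h+1)}\|_1\le T\delta_h+C\ell n_h+Ck\ell\le D_{h+1}.$$
This proves the claim. In particular,
$$\big||\tilde u_i^{(j)}+\xi_i|-\vartheta\big|\le7\delta_j\qquad(i\in K).\tag{A.4}$$

Call $(\vartheta,v,v_0,\ldots,v_j)$ a *label*. Labels range over a deterministic set of size at most
$$(C_0T\ell^2+1)(2p+1)^{m(J+2)}\le e^{Ck}.$$
For a fixed label and a fixed $K$, the vector $\tilde u^{(j)}$ is a function of $z^K$ alone.

*Step 3: comparison of probabilities.* Fix $K$ and a label. Let $E_K$ be the event that $\mathcal E$, (A.3) and (A.4) hold. Put
$$U=\{i:|\bar u_i|>\vartheta+3/\ell\},\qquad F_K=\{K\subseteq U,\ |U|\le3T\}.$$
The set $U$ does not depend on $K$. We show that
$$\mathbb P(E_K)\le(C\ell\delta_j)^k\,\mathbb P(F_K).\tag{A.5}$$

Condition on $z^K$, and regard both events as sets of values of $\zeta_K\sim N(0,G_{KK})$. By (A.4), the volume of $E_K$ is at most $\det(G_{KK})(28\delta_j)^k$. Hadamard's inequality gives $\det(G_{KK})\le1$.

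If $E_K$ is nonempty, choose a point in it at which the Gaussian density is at least half its supremum over $E_K$. Add to this point any $\omega\in\mathbb R^K$ such that $\omega_i$ has the sign of $\bar u_i$ and $10/\ell<|\omega_i|\le11/\ell$. These shifts form a box of volume $\ell^{-k}$.

Such a shift changes $\bar u$ by $G\Delta$, where $\Delta$ is supported on $K$ and $\Delta_K=G_{KK}^{-1}\omega$. On $K$ the change equals $\omega$, so (A.3) gives $K\subseteq U$ afterwards.

Fewer than $T$ coordinates outside $K$ move by more than $1/\ell$. To see this when $m\ge1$, take any set $S$ of $T$ coordinates outside $K$. Then
$$\|(G\Delta)_S\|_2\le11(c_+/c_-)\sqrt k/\ell\le\sqrt T/\ell.$$
When $m=0$, each such coordinate moves by at most $11\mu k/(c_-\ell)\le1/\ell$.

Consequently $|U|\le T+k+T\le3T$, and the whole shifted box lies in $F_K$. Since $\|\zeta_K\|_2\le3\ell\sqrt k$ and $\|\omega\|_2\le11\sqrt k/\ell$, the shift lowers the density by a factor of at most $e^{Ck}$. Comparing volumes and densities proves (A.5).

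*Step 4: counting.* For each label,
$$\sum_{|K|=k}\mathbb P(F_K)\le\binom{3T}k\le(3eT/k)^k.$$
A first failure at $j$ produces at least $(n_j/k)^k$ sets $K$ for which $E_K$ holds with some label. By Markov's inequality, its probability is at most
$$e^{Ck}\left(\frac{C\ell\delta_jT}{n_j}\right)^k\le\left(\frac{C'}{C_1}\right)^k,$$
where $C'$ does not depend on $C_1$. Since $k\ge\log p$, this is at most $p^{-3}$ for large $C_1$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 5.** Work on the events of Lemmas A.1 and A.3.

We first show that step 2 of the algorithm maintains $\|b-b^*\|_2\le\varrho$. Initially this follows from Assumption 2. For the induction, use
$$z-W(b+v)=b^*+\zeta+W(b^*-b-v).$$
By Lemma A.2, some choice of $v$ puts this vector within $e=3\ell+c_1\sqrt{2/T}\,\varrho$ of $b^*$ in $l_\infty$. Keeping its $T$ largest entries gives $l_2$ error at most $2\sqrt{2T}\,e$.

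For a $T$-sparse vector $b^*+x$, the residual sum of squares is an increasing affine function of $x'Gx/2-\zeta'x$. Moreover,
$$c_-\|x\|_2^2\le x'Gx\le c_+\|x\|_2^2,\qquad|\zeta'x|\le3\ell\sqrt{2T}\|x\|_2.$$
The selected vector therefore has error at most $C(\sqrt T\ell+c_1\varrho)$. This is at most $\varrho/2$ for large $C_2$ and small $c_1$. The loop ends after $O(\log R)$ iterations.

Now let $b$ be any critical vector and $u=z-Wb$. By Lemma A.1, $\|b-b^{(0)}\|_1\le D_0$. Whenever $\|b-b^{(h)}\|_1\le D_h$, Lemma A.2 gives a choice of $v_h$ with $\|u^{(h)}-u\|_\infty\le\delta_h$. The two thresholds then differ by at most $\delta_h$. By (4) and (A.2), the supports of $b^{(h+1)}$ and $b$ agree outside $B_h(b)$. Hence
$$\|b-b^{(h+1)}\|_1\le T\delta_h+C\ell n_h\le D_{h+1}.$$

Some branch thus reaches $\|u^{(J)}-u\|_\infty\le\delta_J$. On this branch $B\subseteq B_J(b)$, so $|B|\le2C_1k$. By (4) and (A.2), the supports of $b$ and $b^{(J+1)}$ agree outside $B$. The algorithm therefore fits every critical vector, including the global minimizer.

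There are at most $e^{Ck}$ branches, with at most $2^{2C_1k}$ fits in each. If $T$ is small, exhaustive search uses $p^{O(k)}$ fits. Since $k=O((1+T\mu)^2\log^5p)$, the time bound follows. ∎

**Proof of Theorem 6.** Here $m=0$ and $k=\lceil\log p\rceil\le T$, so $T$ is not small. There is one branch, with $p^{O(1)}$ final fits.

The iterations evaluate $z-Wb=b+(z-Gb)$ a total of $O(\log(TR))$ times. Each evaluation needs one local gradient from each machine. The final fits need only $z$ and the Gram matrix on $B\cup\operatorname{supp}(b^{(J+1)})$, a set of size $O(T)$. This proves both assertions. ∎

In the remaining proofs, $t=2\ell$. We specify $G$ and $b^*$ on the first $T$ coordinates, extend them by the identity and by zero, and take $X=\sqrt N\,G^{1/2}$. With probability $1-o(1)$ we have $\|\zeta\|_\infty<t$. The added coordinates are then not selected, and the constraint in (3) is inactive. All sampling and numerical steps can be carried out to any requested precision with polynomial overhead.

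**Proof of Theorem 9.** We build an incoherent problem whose near-minimizers are indexed by a sphere of dimension proportional to $\log p$. A small perturbation then forces the exact minimizer to locate a zero of a prescribed polynomial on that sphere.

Let $T=2n$ and $r=\lfloor(\kappa/100)^2\log p\rfloor$. Let $q$ be the largest power of two not exceeding $\sqrt{\log p}$, and put $d=3q$. Given a 3-SAT formula on $\nu$ variables, take the least $n$ with $(r-1)\log_2q\ge\nu$. Then
$$\log p\,\log\log p=O_\kappa(\nu).\tag{A.6}$$
Estimates below hold with probability $1-o(1)$ as $\nu\to\infty$.

*Step 1: the polynomial.* Divide the Boolean variables into $r-1$ blocks of $\log_2q$ bits. Identify assignments of a block with $\{0,\ldots,q-1\}$. A literal $L$ belongs to a block $j(L)$ and is satisfied by a set $\Lambda_L$ of $q/2$ values. For $w=(w_0,\ldots,w_{r-1})$, put
$$P(w)=\|w\|_2^q\sum_{j=1}^{r-1}\prod_{a=0}^{q-1}(w_j-aw_0)^2+\sum_{\text{clauses}}\ \prod_{L\in\text{clause}}\ \prod_{a\in\Lambda_L}(w_{j(L)}-aw_0)^2.$$
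This polynomial is nonnegative and homogeneous of degree $d$. Both its number of monomials and the sum of its absolute coefficients are $p^{o(1)}$. If the formula is satisfiable, $P$ has a zero on the unit sphere.

If the formula is unsatisfiable, then
$$\min_{\|w\|_2=1}P(w)\ge\chi^d=p^{-o(1)},\qquad\chi=\frac1{4q\sqrt r}.\tag{A.7}$$
Indeed, if some $w_j$ is at distance at least $\chi$ from every $aw_0$, the first sum gives (A.7). Otherwise $1\le\sqrt r(q|w_0|+\chi)$, so $|w_0|\ge3\chi$. Rounding the ratios $w_j/w_0$ gives an assignment that violates some clause. Every linear factor of that clause has magnitude at least $\chi$.

Let $Y$ be obtained from $P$ by replacing each power $w_j^e$ by the probabilists' Hermite polynomial $He_e(w_j)$. For $c\sim N(0,I_r)$, Gaussian integration by parts gives
$$\mathbb E[Y(c)F(c'w)]=P(w)\,\mathbb EF^{(d)}(c'w)\tag{A.8}$$
for smooth $F$ whose derivatives have polynomial growth. Since $d=O(\sqrt{\log p})$, we have $\mathbb EY(c)^4\le p^{o(1)}$. Also $|Y(c)|\le p^{o(1)}$ whenever $\|c\|_2\le\log p$.

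*Step 2: the regression problem.* Independently draw $a_1,\ldots,a_n$ uniformly from the sphere of radius $\sqrt r$, and $c_1,\ldots,c_n$ from $N(0,I_r)$. Put
$$\alpha=1/\log p,\qquad\eta=n^{-1/6},\qquad\mathcal K(a,\tilde a)=\sqrt r\operatorname{sign}(a'\tilde a).$$
The nonzero entries of the symmetric matrix $W$ are, for $i,j\le n$,
$$W_{ij}=-\frac{100\,\mathcal K(a_i,a_j)}{tn}\quad(i\ne j),\qquad W_{i,n+j}=-\frac{\alpha\,a_i'c_j}{tn}.$$
Since $\max_j\|c_j\|_2\le\log p$, we have $T\mu\le\kappa$. Choose $b^*$ so that
$$(Gb^*)_i=t,\qquad(Gb^*)_{n+j}=t+\eta Y(c_j).$$
Then (5) holds. The reduction rejects if the draw violates these conditions.

Every least squares fit has $\|b\|_\infty\le\frac43\|z\|_\infty\le3t$. Moreover, $\zeta=G^{1/2}\varepsilon$, and conditionally on the design,
$$\mathbb E\|\zeta-\varepsilon\|_2^2\le\|W\|_F^2\le1.$$
On the cube $\|b\|_\infty\le3t$, replacing $\zeta$ by $\varepsilon$ thus changes $f/(tn)$ by $O(n^{-1/3})$.

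Write the first $n$ coordinates of $b$ as $tx$, with $x\in[-3,3]^n$, and set $w(x)=n^{-1}\sum_ia_ix_i$. After this replacement, minimize over the other $n$ coordinates. The normalized objective becomes $\mathcal M(x)+\mathcal Q(w(x))$, where
$$\mathcal M(x)=\frac1n\sum_i\Big[\frac t2(x_i-1)^21\{x_i\ne0\}-\varepsilon_ix_i\Big]-\frac{50}{n^2}\sum_{i\ne j}\mathcal K(a_i,a_j)x_ix_j,$$
$$\mathcal Q(w)=-\frac1{tn}\sum_j\psi\big(t+\varepsilon_{n+j}+\eta Y(c_j)+\alpha c_j'w\big),\qquad\psi(u)=\tfrac12(u^2-t^2)_+.$$
The true minimizer gives a point $\hat x$ that minimizes this sum up to $O(n^{-1/3})$. Put $\hat w=w(\hat x)$. Always $\|w(x)\|_2\le3\sqrt r$.

*Step 3: the perturbation.* We claim that, uniformly for $\|w\|_2\le3\sqrt r$,
$$\mathcal Q(w)=\phi(\|w\|_2)+\eta\,\gamma(\|w\|_2)P(w)+O(n^{-1/3}p^{o(1)}).\tag{A.9}$$
Here $\phi$ and $\gamma$ are deterministic. The function $\phi$ is 1-Lipschitz with oscillation $o(1)$, and $p^{-o(1)}\le\gamma\le p^{o(1)}$.

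First discard each summand with $|\varepsilon_{n+j}|>\log p$ or $\|c_j\|_2>\log p$. With probability $1-o(1)$ none is discarded, and the mean changes by $e^{-\Omega(\log^2p)}$. The remaining summands are bounded by $p^{o(1)}$ and are $p^{o(1)}$-Lipschitz in $w$. Hoeffding's inequality on a $1/n$-net, of size $e^{O(\log^2p)}$, gives $|\mathcal Q-\mathbb E\mathcal Q|\le n^{-1/3}$ uniformly.

Let $Z$ be standard normal, with density $\varphi$ and distribution function $\Phi$. The function $\Psi(v)=t^{-1}\mathbb E\psi(t+Z+v)$ satisfies
$$\Psi''(v)=\varphi(v)+\varphi(v+2t)+\frac{\Phi(v)+\Phi(-v-2t)}t\in[0,2].$$
Expand $\mathbb E\mathcal Q(w)=-\mathbb E\Psi(\alpha c'w+\eta Y(c))$ to first order in $\eta$. The remainder is at most $\eta^2\mathbb EY^2$. By (A.8), we obtain (A.9) with
$$\phi(\rho)=-\mathbb E\Psi(\alpha\rho Z),\qquad\gamma(\rho)=-\alpha^d\,\mathbb E\Psi^{(d+1)}(\alpha\rho Z).$$
The assertions about $\phi$ follow from $|\phi'(\rho)|\le2\alpha^2\rho$.

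In $\mathbb E\Psi^{(d+1)}(\alpha\rho Z)$, the term from $\varphi(v)$ vanishes by symmetry. The two terms centered at $-2t$ are at most $p^{-8+o(1)}$ in magnitude. Since $4$ divides $d$, the remaining term equals
$$-\frac{(d-3)!!}{t\sqrt{2\pi}}(1+\alpha^2\rho^2)^{-(d-1)/2}.$$
This proves the bounds on $\gamma$.

*Step 4: $\|\hat w\|_2\ge1/4$.* The kernel $\mathcal K$ is rotation invariant. It acts on spherical harmonics of degree $j$ by a scalar $\lambda_j$, which vanishes for even $j$. Direct integration gives $\lambda_1=\mathbb E|(a_1)_0|\to\sqrt{2/\pi}$.

The squared Hilbert–Schmidt norm of $\mathcal K$ is $r$, and each harmonic space of degree at least three has dimension $\Omega(r^3)$. Hence $\lambda_j^2=O(r^{-2})$ for $j\ge3$. The residual kernel $\mathcal K_1(a,\tilde a)=\mathcal K(a,\tilde a)-\lambda_1a'\tilde a$ therefore satisfies $\operatorname{tr}\mathcal K_1^4=O(1/r)$.

Let $\mathsf K$ have zero diagonal and other entries $\mathcal K_1(a_i,a_j)/n$. Separating distinct from repeated indices gives
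$$\mathbb E\operatorname{tr}\mathsf K^4=O(1/r+r^4/n)=o(1).$$
Thus the operator norm of $\mathsf K$ is $o(1)$. Uniformly in $x$, the quadratic interaction in $\mathcal M(x)$ is $-50\lambda_1\|w(x)\|_2^2+o(1)$.

The first sum in $\mathcal M$ is always at least $-3n^{-1}\sum_i|\varepsilon_i|\ge-3$. At the test point $x_i=1\{(a_i)_0>0\}$, that sum is $o(1)$ and $\|w(x)\|_2^2\ge1/(2\pi)-o(1)$. So $\mathcal M\le-6$ there. By (A.9), $\mathcal Q$ has oscillation $o(1)$. Therefore $50\lambda_1\|\hat w\|_2^2\ge3-o(1)$, which proves the claim.

*Step 5: every direction is nearly optimal before perturbation.* For a unit vector $e$, let
$$V(e)=\min_{x\in[-3,3]^n}\Big\{\mathcal M(x)+\phi(\|w(x)\|_2)+\big\|w(x)-\|w(x)\|_2\,e\big\|_2\Big\}.$$
By rotation invariance, $\mathbb EV(e)$ does not depend on $e$.

Changing one $a_i$ changes $V(e)$ by $O(\sqrt r/n)$. As a function of $\varepsilon$, it is $3/\sqrt n$-Lipschitz. Bounded differences and Gaussian concentration give
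$$\mathbb P\big(|V(e)-\mathbb EV(e)|>n^{-1/3}\big)\le4\exp(-\Omega(n^{1/3}/r)).$$
Since $V$ is $3\sqrt r$-Lipschitz in $e$, a $1/n$-net yields
$$\max_eV(e)\le V_0+O(n^{-1/3}),\tag{A.10}$$
where
$$V_0=\min_eV(e)=\min_x\{\mathcal M(x)+\phi(\|w(x)\|_2)\}.$$

*Step 6: deciding the formula.* Suppose that $P(e)=0$ for a unit vector $e$. Then $P(\|w\|_2e)=0$ by homogeneity. On the relevant ball, $P$ is $p^{o(1)}$-Lipschitz. Hence
$$\eta\,\gamma(\|w\|_2)P(w)\le\big\|w-\|w\|_2\,e\big\|_2.$$
Compare $\hat x$ with the minimizer defining $V(e)$. By (A.9) and (A.10),
$$V_0+\eta\,\gamma(\|\hat w\|_2)P(\hat w)\le V_0+n^{-1/3}p^{o(1)}.$$
Step 4 now gives
$$P(\hat w/\|\hat w\|_2)\le n^{-1/6}p^{o(1)}<\chi^d.$$

The reduction fits least squares on the returned support, computes $\hat w$, and accepts if $P(\hat w/\|\hat w\|_2)<\chi^d$. It accepts a satisfiable formula with probability at least $2/3-o(1)$. By (A.7), it never accepts an unsatisfiable one. By (A.6), time $p^{c\log\log p}$ for sufficiently small $c$ contradicts ETH. ∎

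**Proof of Theorem 11.** We use the quasi-linear PCP theorem (Dinur, 2007), combined with the linear-size reductions of Papadimitriou and Yannakakis (1991). Together they give constants $\Delta,\gamma,C'>0$ and the following polynomial-time map. A 3-SAT formula with $L$ clauses is sent to an integer $M$ and a graph of degree at most $\Delta$ on $V$ vertices, where $L\le V\le L\log^{C'}L$. The maximum cut is at least $M$ if the formula is satisfiable, and at most $M-\gamma V$ otherwise. Adding isolated vertices and adjusting constants, we take $V$ to be a power of two.

Let $n_0\ge\Delta$ be the least power of two such that $T=2Vn_0$ satisfies $T^a\ge\sqrt V$. Then $T^{2a}=O(V)$. Put $n=Vn_0$, and define three matrices:

- $\mathsf D$ is the signed vertex–edge incidence matrix.
- $\mathsf O$ has one row for each edge, taken from distinct rows of an orthogonal Hadamard matrix of order $n$.
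- $\mathsf R\in\mathbb R^{n\times V}$ repeats each coordinate $n_0$ times and divides by $\sqrt{n_0}$.

For a small constant $\eta>0$, set
$$\mathsf B=\sqrt\eta\,\mathsf R\mathsf D\mathsf O,\qquad G=\begin{pmatrix}I&-\mathsf B\\-\mathsf B'&I\end{pmatrix}.$$
We have $\|\mathsf B\|_{\rm op}^2\le2\Delta\eta$ and $|\mathsf B_{ij}|\le\Delta\sqrt{\eta/(n_0n)}$. For small $\eta$, the spectrum of $G$ lies in $[1-\delta,1+\delta]$ and $T\mu\le\sqrt V\le T^a$.

Let $\tilde G=I-\mathsf B\mathsf B'$, and take $b^*=(t\tilde G^{-1}\mathbf1,\ p\mathbf1)$. The inequality $f(\hat b)\le f(b^*)$ gives $\|\hat b-b^*\|_2\le C\sqrt T\ell<p$. Thus every coordinate in the second group is selected.

Minimizing over that group leaves problem (3) on the first group, up to a known constant. Its Gram matrix is $\tilde G$, and its linear term is $\tilde z=t\mathbf1+\tilde\zeta$, where $\tilde\zeta\sim N(0,\tilde G)$. With probability $1-o(1)$, $\|\tilde\zeta\|_2\le2\sqrt n$.

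For a support $S$ in the first group, let $x_v\in[0,1]$ be the selected fraction of the copies of vertex $v$. Expanding $\tilde G_{SS}^{-1}$ gives, uniformly in $S$,
$$\frac{t^2}2|S|-\frac12\tilde z_S'\tilde G_{SS}^{-1}\tilde z_S=-\frac{t^2\eta n_0}2\Big[x'\mathsf D\mathsf D'x+O(\eta V)+O\Big(\frac V{\eta t}\Big)\Big].$$
The convex function $x'\mathsf D\mathsf D'x$ attains its maximum over $[0,1]^V$ at a vertex of the cube. That maximum equals the maximum cut.

Choose $\eta$ small and then $p$ large. The optimal objective value now determines the maximum cut to within $\gamma V/3$, and so decides the formula. The construction has polynomial size, which proves (i). For $C>C'$, time $\exp(T^{2a}/\log^CT)$ is $2^{o(L)}$, which proves (ii). ∎
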